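# Multi-Step Extragradient under Weak MVI: A Short Proof by Rescaling

Claude

*Autonomous unpublished manuscript*

## Abstract

Fan, Li and Chen showed that extragradient with several exploration steps finds approximate stationary points of min-max problems under the *weak Minty variational inequality* (weak MVI) for every $\rho>-(1-1/e)/L$. Their proof rests on an induction over nested balls. This paper replaces the induction by one change of variables and one application of the Cauchy–Schwarz inequality. The proof is self-contained and keeps the sharp threshold for any number of steps and for unequal stepsizes. Inserting weights into the same argument extends the guarantee of the algorithm to $\rho>-3/(4L)$.

## 1 Introduction

Nonconvex-nonconcave min-max problems arise in adversarial and robust learning, and they are intractable in general (Daskalakis et al., 2021). Guarantees therefore require structure. The weak MVI provides such structure through a single parameter $\rho$, with more negative values describing harder problems.

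Diakonikolas et al. (2021) introduced the condition and handled $\rho>-1/(8L)$ with a variant of extragradient (Korpelevich, 1976), where $L$ is the Lipschitz constant. Pethick et al. (2022) reached $\rho>-1/(2L)$. Fan et al. (2024) went further by taking $n$ exploration steps before each update. Their main result, Theorem 4.3 with its equal-stepsize form Theorem 4.4, gives $\rho>-(1-1/e)/L$.

The difficulty lies in their Lemma A.3, which compares the first and last operator values of an exploration. It encloses the first value in an explicit ball determined by the last, and the inductive step verifies by a long expansion that one ball lies inside another (their (A.33)–(A.38)).

**Our contributions**

1. We give a direct proof of this result. After each operator value is divided by its largest possible growth factor, the Lipschitz inequalities telescope. There are no balls to guess and no induction. The argument also covers total exploration stepsize exactly $1/L$, the best case of the theorem, where the formulas for the balls divide by zero. The entire proof consists of Lemma A.1 and the first three proofs in Appendix B.

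2. As a by-product, we show that longer exploration reaches $\rho>-3/(4L)$. Fan et al. had numerical evidence that $1-1/e$ could be exceeded. This part is not needed for the main result.

**Related work** The analysis of the update as a halfspace projection goes back to Solodov & Tseng (1996) and Solodov & Svaiter (1999). Pethick et al. (2022) applied it to weak MVI, using the cocoercivity of a single forward step. We keep that analysis. From Fan et al. (2024) we also keep the final summation over exploration steps and the logarithmic estimate for $n$.

The inequality exposed by our rescaling is the one that characterizes averaged operators. The fact that its constants add along a chain is the composition rule of Ogura & Yamada (2002); see also Cegielski (2012) and Combettes & Yamada (2015, Propositions 2.1, 2.4 and 2.5). We prove what we need of this rule in one line, (A.2). Our contribution is the observation that rescaled exploration has this structure. We know of no earlier proof of the theorem other than the original.

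The larger range $\rho>-1/L$ has since been obtained by inexact proximal methods (Alacaoglu et al., 2024; Pethick et al., 2025) and by optimistic gradient (Bi, 2026). Those results concern different iterations and do not imply the theorem studied here. Our constant $3/4$ is an improvement for multi-step extragradient only.

## 2 Preliminaries

We seek a zero of an operator $F:\mathbb R^d\to\mathbb R^d$. For the problem $\min_x\max_y f(x,y)$, this operator is $F=(\nabla_xf,-\nabla_yf)$. Write $[n]=\{1,\dots,n\}$.

**Assumption 1** (Lipschitz continuity). For some $L>0$ and all $u,v\in\mathbb R^d$,
$$\|Fu-Fv\|\le L\|u-v\|.$$

**Assumption 2** (Weak MVI). For some $\rho\in\mathbb R$, some zero $z^*$ of $F$, and all $z\in\mathbb R^d$,
$$\langle Fz,z-z^*\rangle\ge\rho\|Fz\|^2.$$

### 2.1 Preliminary algorithm

Fix $\delta_1,\dots,\delta_n>0$, together with parameters $\sigma_k\in\mathbb R$ and $\lambda_k\in(0,2)$.

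**$n$-step EG** (Fan et al., 2024):
$$
\begin{aligned}
z_0^k&=z^k,\qquad z_i^k=z_{i-1}^k-\frac{\delta_i}{L}Fz_{i-1}^k\quad(i\in[n]),\qquad \bar z^k=z_n^k,\\
\alpha_k&=\sigma_k+\frac{\langle F\bar z^k,z^k-\bar z^k\rangle}{\|F\bar z^k\|^2},\\
z^{k+1}&=z^k-\lambda_k\alpha_kF\bar z^k.
\end{aligned}
$$

If $F\bar z^k=0$, the method has found a zero and stops. We assume that this does not happen.

The update starts from $z^k$, as in Lemma A.1 and Algorithm 1 of Fan et al. Their displayed definition has $\bar z^k$ in this position, which is a misprint (Example 3).

### 2.2 Preliminary definitions

**Definition 2.1** (Growth factors and threshold). Set
$$p_0=1,\qquad p_i=\prod_{j=1}^i(1+\delta_j),\qquad c=\frac1L\Big(1-\frac1{p_n}\Big).$$

**Definition 2.2** (Rate constants). Set
$$\varepsilon_k=\lambda_k(2-\lambda_k)\alpha_k^2,\qquad \kappa_m=\min_{0\le k\le m}\varepsilon_k,\qquad \kappa=\liminf_{k\to\infty}\varepsilon_k.$$

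## 3 The Projection Framework

The update makes progress whenever $\alpha_k>0$, however $\bar z^k$ was chosen. This is the standard part of the analysis.

**Theorem 3.1.** *Under Assumption 2, suppose that $\sigma_k\le\rho$ and $\alpha_k>0$ for all $k$.*

*(i) For every $m\ge0$,*
$$\min_{0\le k\le m}\|F\bar z^k\|^2\le\frac{\|z^0-z^*\|^2}{\kappa_m(m+1)}.\tag{3.1}$$

*(ii) If $\kappa>0$, then $\inf_m\kappa_m>0$, $F\bar z^k\to0$, and the left side of (3.1) is $o(1/m)$. In particular, for all sufficiently large $m$, (3.1) holds with $\kappa$ in place of $\kappa_m$ (with any fixed positive number if $\kappa=\infty$).*

Fan et al. write their rate with $\kappa$ and place no restriction on $m$. Their proof uses $\varepsilon_k\ge\kappa$ for all $k$, and whenever that holds, (i) gives their bound for every $m$. Without it, the printed bound can fail for small $m$ (Example 2). We therefore prove both valid readings: the bound for every $m$ with the minimum, and the eventual bound with the limit inferior.

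## 4 Multi-Step Extragradient

It remains to show that exploration makes $\alpha_k$ positive. Dropping the index $k$, we need
$$\langle Fz_n,z_0-z_n\rangle\ge c\,\|Fz_n\|^2.\tag{4.1}$$

Step $i$ can enlarge the norm of the operator value by a factor of at most $1+\delta_i$. This suggests working with
$$u_i=Fz_i/p_i.$$
In these variables, the Lipschitz inequality for step $i$ is exactly
$$\|u_{i-1}-u_i\|^2\le\delta_i\big(\|u_{i-1}\|^2-\|u_i\|^2\big).$$
Every movement of $u_i$ is thus paid for by a decrease of its squared norm, and the decreases telescope. Lemma A.1 turns this into (4.1).

### 4.1 General stepsizes

**Theorem 4.1** (Fan et al., 2024, Theorem 4.3). *Under Assumptions 1 and 2, suppose that $\sum_{i=1}^n\delta_i\le1$ and that, for all $k$,*
$$-\frac1L\Big(1-\prod_{i=1}^n\frac1{1+\delta_i}\Big)<\sigma_k\le\rho.\tag{4.2}$$
*Then $\alpha_k\ge\sigma_k+c>0$, and $n$-step EG satisfies (3.1). If also $\liminf_k\lambda_k(2-\lambda_k)>0$ and $\liminf_k\alpha_k>0$, then all conclusions of Theorem 3.1(ii) hold.*

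For instance, $\lambda_k=1$ and $\sigma_k=\sigma\in(-c,\rho]$ give $\kappa_m\ge(\sigma+c)^2$ for every $m$. The bound on $\alpha_k$ is attained (Example 1).

### 4.2 Equal stepsizes

**Theorem 4.2** (Fan et al., 2024, Theorem 4.4). *Under Assumptions 1 and 2, let $\delta_i=\delta\in(0,1/n]$ for all $i$. Put $\gamma=\delta/L$ and $r_n=1-(1+1/n)^{-n}$.*

*(i) If $-nr_n\gamma<\sigma_k\le\rho$ for all $k$, the conclusions of Theorem 4.1 hold.*

*(ii) If $\rho>-(1-1/e)/L$ and $n\ge\big\lceil\frac1{2+2\log(1+\rho L)}\big\rceil$, then $\rho>-r_n/L$. Hence (i) applies with $\delta=1/n$ and $\sigma_k=\rho$.*

The original statement of (i) also lists lower bounds on $\delta$ and $\rho$. The proof does not need them as separate hypotheses.

## 5 Longer Exploration

The left side of (4.1) is a sum of $n$ inner products, which Lemma A.1 bounds separately. Bounding them together permits a total stepsize above $1/L$.

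**Theorem 5.1.** *For equal stepsizes $\delta_i=\delta$, Theorem 4.1 remains true when $\sum_i\delta_i\le1$ is replaced by*
$$(1+\delta)^{n+1}\le4.\tag{5.1}$$
*The choice $\delta=4^{1/(n+1)}-1$ gives $cL=1-4^{-n/(n+1)}$. Every $\rho>-3/(4L)$ is therefore covered for sufficiently large $n$.*

The table compares the admissible bounds on $-\rho L$, rounded to three decimals.

| $n$ | 2 | 3 | 4 | $\to\infty$ |
|---|---|---|---|---|
| Theorem 4.2 | 0.556 | 0.578 | 0.590 | $1-1/e$ |
| Fan et al., longer steps | 0.583 | 0.632 (numerical) | 0.658 (numerical) | not given |
| Theorem 5.1 | 0.603 | 0.646 | 0.670 | $3/4$ |

## 6 Examples

The first example shows sharpness. The other two justify the corrections made in Sections 2 and 3.

**Example 1** (Sharpness). On $\mathbb R$, let $Fz=L\min\{z,|2-z|\}$. This operator is $L$-Lipschitz and $z\,Fz\ge0$, so Assumption 2 holds with $z^*=0$ and any $\rho\le0$. Exploration from $z_0=2-1/p_n$ gives $z_i=2-p_i/p_n$. Thus $z_n=1$, $Fz_n=L$, and (4.1) is an equality.

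**Example 2** (The limit inferior). Let $Fz=z$, $L=1$, $\rho=\sigma_k=0$, $n=1$, $\delta_1=1/2$ and $\|z^0\|=1$. Then $\alpha_k=1$ and $z^{k+1}=(1-\lambda_k/2)z^k$. Take $\lambda_k=1/50$ for $k\le3$ and $\lambda_k=1$ afterwards. We have $\kappa=1$, but
$$\min_{0\le k\le4}\|F\bar z^k\|^2=\frac{0.99^8}{4}>\frac15.$$

**Example 3** (The base point of the update). Let $F(x,y)=(y,-x)$. Since $Fz\perp z$ and $\|Fz\|=\|z\|$, no step of the form $z\mapsto z-tFz$ reduces $\|Fz\|$. An algorithm that updated from $\bar z^k$ would consist only of such steps.

## 7 Conclusion

The guarantee for multi-step extragradient follows from rescaling the operator values and applying Cauchy–Schwarz. This explains both features of the theorem. The product $\prod_i(1+\delta_i)$ is the rescaling factor, and $\sum_i\delta_i$ is the constant that Cauchy–Schwarz produces. A weighted version reaches $3/4$, which we do not claim is optimal for this algorithm.

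## References

A. Alacaoglu, D. Kim and S. J. Wright. Revisiting inexact fixed-point iterations for min-max problems: stochasticity and structured nonconvexity. arXiv:2402.05071, 2024.

Z. Bi. Exploring theoretical limits and discovering algorithms by optimizing mathematical proofs. arXiv:2612.33860, 2026.

A. Cegielski. *Iterative Methods for Fixed Point Problems in Hilbert Spaces*. Springer, 2012.

P. L. Combettes and I. Yamada. Compositions and convex combinations of averaged nonexpansive operators. *J. Math. Anal. Appl.* 425, 2015. arXiv:1407.5100.

C. Daskalakis, S. Skoulakis and M. Zampetakis. The complexity of constrained min-max optimization. *STOC*, 2021.

J. Diakonikolas, C. Daskalakis and M. I. Jordan. Efficient methods for structured nonconvex-nonconcave min-max optimization. *AISTATS*, 2021.

Y. Fan, Y. Li and B. Chen. Weaker MVI condition: extragradient methods with multi-step exploration. *ICLR*, 2024.

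G. M. Korpelevich. The extragradient method for finding saddle points and other problems. *Matecon* 12, 1976.

N. Ogura and I. Yamada. Non-strictly convex minimization over the fixed point set of an asymptotically shrinking nonexpansive mapping. *Numer. Funct. Anal. Optim.* 23, 2002.

T. Pethick, P. Latafat, P. Patrinos, O. Fercoq and V. Cevher. Escaping limit cycles: global convergence for constrained nonconvex-nonconcave minimax problems. *ICLR*, 2022.

T. Pethick, I. Mavrothalassitis and V. Cevher. Efficient interpolation between extragradient and proximal methods for weak MVIs. *ICLR*, 2025.

M. V. Solodov and B. F. Svaiter. A hybrid projection-proximal point algorithm. *J. Convex Anal.* 6, 1999.

M. V. Solodov and P. Tseng. Modified projection-type methods for monotone variational inequalities. *SIAM J. Control Optim.* 34, 1996.

## A Technical Lemmas

In this appendix, $F$ satisfies Assumption 1, $z_0$ is arbitrary, and $z_i=z_{i-1}-(\delta_i/L)Fz_{i-1}$ for $i\in[n]$. Put
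$$u_i=Fz_i/p_i,\qquad D_i=\|u_{i-1}\|^2-\|u_i\|^2.$$

**Lemma A.1.** *If $\sum_{i=1}^n\delta_i\le1$, then (4.1) holds.*

*Proof.* Assumption 1 gives $\|Fz_i-Fz_{i-1}\|\le\delta_i\|Fz_{i-1}\|$, that is, $\|(1+\delta_i)u_i-u_{i-1}\|\le\delta_i\|u_{i-1}\|$. Squaring and cancelling a factor $1+\delta_i$ leaves
$$(1+\delta_i)\|u_i\|^2-2\langle u_{i-1},u_i\rangle+(1-\delta_i)\|u_{i-1}\|^2\le0,$$
or equivalently
$$\|u_{i-1}-u_i\|^2\le\delta_iD_i.\tag{A.1}$$
In particular $D_i\ge0$. For $j\in[n]$, the triangle and Cauchy–Schwarz inequalities give
$$\|u_{j-1}-u_n\|^2\le\Big(\sum_{i=j}^n\sqrt{\delta_iD_i}\Big)^2\le\Big(\sum_{i=j}^n\delta_i\Big)\Big(\sum_{i=j}^nD_i\Big)\le\|u_{j-1}\|^2-\|u_n\|^2.\tag{A.2}$$
Expanding the left side, we obtain $\langle u_{j-1},u_n\rangle\ge\|u_n\|^2$. Since $L(z_{j-1}-z_j)=(p_j-p_{j-1})u_{j-1}$,
$$L\langle Fz_n,z_0-z_n\rangle=p_n\sum_{j=1}^n(p_j-p_{j-1})\langle u_{j-1},u_n\rangle\ge p_n(p_n-1)\|u_n\|^2=Lc\,\|Fz_n\|^2.\tag{A.3}$$
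$\square$

The next lemma is used only for Theorem 5.1.

**Lemma A.2.** *If $\delta_i=\delta$ for all $i$ and $(1+\delta)^{n+1}\le4$, then (4.1) holds.*

*Proof.* The inequality in (A.3) is equivalent to $S\ge0$, where
$$S=\sum_{j=1}^n(p_j-p_{j-1})\langle u_{j-1}-u_n,u_n\rangle.$$
Inequality (A.1) did not use the bound on $\sum_i\delta_i$. We combine it with a weighted Cauchy–Schwarz inequality, as in the classical Schur test. Because $\delta/p_i=1/p_{i-1}-1/p_i$,
$$\|u_{j-1}-u_n\|^2\le\Big(\sum_{i=j}^n\frac{\delta}{p_i}\Big)\Big(\sum_{i=j}^np_iD_i\Big)=\Big(\frac1{p_{j-1}}-\frac1{p_n}\Big)\sum_{i=j}^np_iD_i.$$
Hence
$$2\langle u_{j-1}-u_n,u_n\rangle=\sum_{i=j}^nD_i-\|u_{j-1}-u_n\|^2\ge\sum_{i=j}^np_iD_i\Big(\frac1{p_i}+\frac1{p_n}-\frac1{p_{j-1}}\Big).$$
Multiply by $p_j-p_{j-1}=\delta p_{j-1}$, sum over $j$, and exchange the sums:
$$2S\ge\sum_{i=1}^np_iD_i\Big[(p_i-1)\Big(\frac1{p_i}+\frac1{p_n}\Big)-i\delta\Big].$$
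With $q=1+\delta$, the AM–GM inequality gives
$$p_i-1=\delta(1+q+\dots+q^{i-1})\ge i\delta\,q^{(i-1)/2},\qquad \frac1{p_i}+\frac1{p_n}\ge2q^{-(i+n)/2}.$$
The product of these two bounds is $2i\delta\,q^{-(n+1)/2}\ge i\delta$. Every bracket is therefore nonnegative, and $S\ge0$. $\square$

## B Proofs

***Proof of Theorem 3.1.*** (i) By the definition of $\alpha_k$ and Assumption 2 at $\bar z^k$,
$$\langle F\bar z^k,z^k-z^*\rangle\ge(\alpha_k-\sigma_k+\rho)\|F\bar z^k\|^2\ge\alpha_k\|F\bar z^k\|^2.$$
As $\lambda_k\alpha_k>0$, it follows that
$$
\begin{aligned}
\|z^{k+1}-z^*\|^2&=\|z^k-z^*\|^2-2\lambda_k\alpha_k\langle F\bar z^k,z^k-z^*\rangle+\lambda_k^2\alpha_k^2\|F\bar z^k\|^2\\
&\le\|z^k-z^*\|^2-\varepsilon_k\|F\bar z^k\|^2.
\end{aligned}
$$
Summation gives $\sum_{k=0}^m\varepsilon_k\|F\bar z^k\|^2\le\|z^0-z^*\|^2$, which implies (3.1).

(ii) Each $\varepsilon_k$ is positive, so $\kappa>0$ implies $\inf_k\varepsilon_k>0$. Then $\sum_k\|F\bar z^k\|^2<\infty$, so $F\bar z^k\to0$ and
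$$\frac{m+1}2\min_{0\le k\le m}\|F\bar z^k\|^2\le\sum_{k=\lceil m/2\rceil}^m\|F\bar z^k\|^2\longrightarrow0.$$
The last assertion follows because $z^0\ne z^*$ in a run that does not stop. $\square$

***Proof of Theorem 4.1.*** Lemma A.1 gives $\alpha_k\ge\sigma_k+c$, which is positive by (4.2). The two hypotheses on limits inferior give $\kappa>0$. Apply Theorem 3.1. $\square$

***Proof of Theorem 4.2.*** (i) The function $h(t)=1-(1+t)^{-n}$ is concave on $[0,\infty)$ and vanishes at $0$. Thus $Lc=h(\delta)\ge n\delta\,h(1/n)=n\delta r_n$. So $\sigma_k>-nr_n\gamma\ge-c$, and Theorem 4.1 applies.

(ii) The hypotheses give $1+\log(1+\rho L)\ge\frac1{2n}$. Using $\log(1+t)>t-t^2/2$ for $t>0$,
$$n\log\Big(1+\frac1n\Big)>1-\frac1{2n}\ge-\log(1+\rho L).$$
Hence $(1+1/n)^{-n}<1+\rho L$, which is $\rho>-r_n/L$. $\square$

***Proof of Theorem 5.1.*** Repeat the proof of Theorem 4.1 with Lemma A.2 in place of Lemma A.1. Equality in (5.1) gives $p_n=4^{n/(n+1)}$, so $cL\to3/4$ as $n\to\infty$. If $\rho>-3/(4L)$, then $\sigma_k=\rho$ satisfies (4.2) for all large $n$. $\square$
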